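\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\title{\LARGE Optimal Almost Sure Rates for On-Policy Constrained Reinforcement Learning via Dissipative Saddle Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal policies in constrained reinforcement learning (C-RL) are usually randomized, with probabilities that depend on the unknown dynamics. Zheng, You, and Mallada showed that a dissipative stochastic gradient descent-ascent method finds such a policy almost surely. Their theorem needs a generative model and a known Slater margin, and it gives no rate. We remove both requirements and determine the optimal rate. With a self-tuning step size, their recursion converges almost surely to a single saddle point at rate $O(\sqrt{\log\log n/n})$ on every feasible problem. We then give a model-free algorithm that learns from one trajectory of a communicating environment. The policy it executes converges almost surely to a single optimal policy at rate $O((\log\log n/n)^{1/(D+2)})$, where $D$ counts the deviations from that policy needed to reach the states that matter. We prove matching lower bounds for every $D$, iterated logarithm included. The optimal exponent is $1/2$ with resets, and $1/(|\cS|+1)$ in the worst case without them.
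\end{abstract}

\section{Introduction}
A reinforcement learning agent that operates a physical system must meet its requirements with the policy it actually runs. Constrained reinforcement learning (C-RL) expresses such requirements as lower bounds on additional value functions \cite{altman}. An optimal policy must then in general randomize, with probabilities that can only be estimated. This paper asks how fast the policy being run can converge to an optimal one.

Earlier work falls into two groups. The first returns a policy when training ends, by averaging primal-dual iterates \cite{bai} or by planning in an estimated model \cite{vaswani,liu,jiang}. Near-minimax sample complexities are known for the reward and constraint errors of that output \cite{vaswani,liu}. Jiang and Ye \cite{jiang} obtain faster instance-dependent bounds on expected signed errors, also with on-policy data. These guarantees concern the values of an output policy, and do not give a pathwise rate for the sequence of executed policies.

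The second group studies the last iterate. Optimism or regularization stabilizes primal-dual methods when policies can be evaluated accurately \cite{reload,ding,lu}. Under Slater's condition and with restarted episodes, sample-based versions bound the reward and constraint errors \cite{muller,mondal,tran}. For example, accuracy $\epsilon$ takes $\tilde O(\epsilon^{-4})$ samples in \cite{mondal} and $\tilde O(\epsilon^{-6})$ online episodes in \cite{tran}. For general monotone problems, Kim and Alacaoglu \cite{kim} obtain residuals of order $n^{-1/4}$, or $n^{-1/2}$ with variance reduction. Hsieh et al.\ \cite{hsieh} prove almost sure convergence for unconstrained problems, with mean square error $O(1/n)$ in the affine case.

The closest work is that of Zheng, You, and Mallada \cite{zym}, which builds on the saddle flow of \cite{you}. Its main theorem says that a dissipative stochastic gradient descent-ascent (SGDA) recursion converges almost surely to the optimal solution. It uses a generative model and projection sets computed from a Slater margin. Its proof invokes an asymptotically stable, hence isolated, saddle point, and yields no rate. We improve this theorem in three ways.
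\begin{itemize}
\item Assuming only feasibility, the same recursion, without dual bounds and with a self-tuning gain, converges almost surely to one saddle point at rate $O(\sqrt{\log\log n/n})$. The solution set may be degenerate or unbounded (Theorem~\ref{thm:gen}).
\item Without a generative model, the policy executed along a single trajectory converges almost surely to one optimal policy at rate $O((\log\log n/n)^{1/(D+2)})$. The algorithm is model-free and does not know the integer $D$, which is zero when the environment resets (Theorem~\ref{thm:main}).
\item For every $D$, no algorithm improves these orders, even with unlimited memory and computation (Theorem~\ref{thm:lower}).
\end{itemize}
To our knowledge, these are the first matching almost sure rates for policy convergence in C-RL. They are asymptotic, with constants that depend on the instance and the sample path. They therefore do not replace the finite-sample value bounds of \cite{vaswani,liu}.

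Several ingredients have precedents. Potentials that measure the distance to a proximal point appear in \cite{zhangluo}, and step sizes driven by observed oscillations go back to Kesten \cite{kesten}. Vanishing forced exploration for constrained chains is used in \cite{shwartz}. Fixing the active structure before refining the solution is the strategy of \cite{jiang}. Our integer $D$ is a resistance in the sense of perturbed Markov chains \cite{young}, and our lower bound adapts a change-of-measure idea from sequential testing \cite{farrell}.

Notation: $\|\cdot\|$ is the Euclidean norm. For a closed convex set $\mathcal K$, $\Psi_{\mathcal K}$ is the nearest-point projection and $N_{\mathcal K}$ is the normal cone. In almost sure statements, $O(\cdot)$ hides a finite random constant.

\section{Problem Formulation}
Let $\cS$ and $\cA$ be finite sets of states and actions, and put $\cX=\cS\times\cA$. The transition kernel $P$, the reward $r:\cX\to[0,1]$ and the constraint rewards $g=(g^1,\dots,g^I):\cX\to[-1,1]^I$ are unknown. The discount $\gamma\in(0,1)$, the initial distribution $q$ and the thresholds $h\in\R^I$ are given. A stationary policy $\pi$ has occupancy measure
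\[
\lambda^\pi(s,a)=(1-\gamma)\textstyle\sum_{t\ge0}\gamma^t\,\Pb^\pi_q(s_t=s,a_t=a)
\]
and values $V^\pi_f(q)=\langle f,\lambda^\pi\rangle$. The C-RL problem is
\begin{equation}\label{eq:crl}
V^*=\max_\pi\big\{V^\pi_r(q):V^\pi_{g^i}(q)\ge h^i,\ i\in[I]\big\}.
\end{equation}
With $\Delta$ the simplex on $\cX$, it is equivalent to the linear program \cite{altman}
\begin{align}\label{eq:lp}
\max_{\lambda\in\Delta}\ &\langle r,\lambda\rangle\quad\text{s.t.}\quad\langle g^i,\lambda\rangle\ge h^i,\ i\in[I],\\
&\textstyle\sum_a\lambda(\cdot,a)=(1-\gamma)q+\gamma\sum_{s,a}\lambda(s,a)P(\cdot|s,a).\nonumber
\end{align}
The following condition takes the place of Slater's.

\begin{ass}[Feasibility]\label{ass:feas}
Problem \eqref{eq:crl} is feasible.
\end{ass}

Let $\Lambda^*$ be the solution set of \eqref{eq:lp}. For $\lambda\ge0$, let $\pi[\lambda](\cdot|s)$ be proportional to $\lambda(s,\cdot)$, and uniform if $\lambda(s,\cdot)=0$. If $\lambda$ satisfies the equality constraints, then $\lambda^{\pi[\lambda]}=\lambda$ \cite{altman}. Hence $\pi[\lambda]$ is optimal for each $\lambda\in\Lambda^*$. Since $\pi\mapsto\lambda^\pi$ is Lipschitz, a rate of convergence to an optimal policy is also a rate for
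\[
\err(\pi)=(V^*-V_r^\pi(q))_++\textstyle\sum_i(h^i-V^\pi_{g^i}(q))_+ .
\]

The Lagrangian of \eqref{eq:lp} is
\begin{align*}
L(\lambda,\mu,v)={}&\textstyle\sum_{s,a}\lambda(s,a)\big[(r+\mu^Tg+\gamma Pv)(s,a)-v(s)\big]\\
&-\mu^Th+(1-\gamma)q^Tv.
\end{align*}
Linear programming duality needs no constraint qualification, so we have the following standard fact.

\begin{prop}\label{prop:dual}
Let $\Lambda\subset\Delta$ be a polytope that meets $\Lambda^*$. The saddle points of $L$ on $\Lambda\times(\R^I_{\ge0}\times\R^{\cS})$ form a nonempty product set with first factor $\Lambda\cap\Lambda^*$.
\end{prop}

\section{Key Insight from a Strict Lyapunov Function}\label{sec:key}
Write $z=(\lambda,\mu,v)$ and $F=(-\nabla_\lambda L,\nabla_\mu L,\nabla_vL)$. Our analysis uses only the following structure, in which $\cZ^*$ is the set of saddle points.

\begin{ass}\label{ass:poly}
The set $\cZ$ is a closed convex polyhedron, $F(z)=Mz+F(0)$ with $M^T=-M$, and $\cZ^*=\{z\in\cZ:0\in F(z)+N_\cZ(z)\}$ is nonempty.
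\end{ass}

The dissipative flow of \cite{you,zym} is the projection onto $\cZ\times\cZ$ of
\[
\dot z=-F(z)-(z-w)/\rho,\qquad\dot w=(z-w)/\rho .
\]
Rescaling $F$ and time, we take $\rho=1$. With step $\alpha\in(0,1]$ and noise $\xi$, the discretization maps $y=(z,w)$ to $y^+=(z^+,w^+)$, where
\begin{equation}\label{eq:step}
\begin{aligned}
z^+&=\Psi_\cZ\big[z-\alpha(F(z)-\xi+z-w)\big],\\
w^+&=w+\alpha(z-w).
\end{aligned}
\end{equation}

An example shows why the step size is delicate. Take $\cZ=\R^2$ and the saddle function $ax_1x_2$ with $0<a<2$. The slowest mode of the flow decays at rate $1-\sqrt{1-a^2/4}$, about $a^2/8$ for small $a$. Steps $K/n$ therefore reach the order $n^{-1/2}$ only if $K$ exceeds a threshold that depends on the unknown problem. Letting $K$ grow forever, however, amplifies the noise.

We will raise $K$ only when the trajectory moves too far. To show that it is raised finitely often, we need a Lyapunov function that contracts. We build one from the resolvent $J=(\mathrm{Id}+F+N_\cZ)^{-1}$, using two classical facts.

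\begin{prop}\label{prop:res}
Let Assumption~\ref{ass:poly} hold.

(i) \cite{rockafellar} The map $J$ is single-valued, everywhere defined and nonexpansive, and $\cZ^*$ is closed and convex.

(ii) \cite{robinson} There are $\kappa_0,\epsilon_0>0$ such that $\dist(x,\cZ^*)\le\kappa_0\|u\|$ whenever $u\in F(x)+N_\cZ(x)$ and $\|u\|\le\epsilon_0$.
\end{prop}

For $z^*\in\cZ^*$, define
\begin{align*}
U(y;z^*)&=\|z-z^*\|^2+\|w-z^*\|^2,\\
W(y)&=U(y;p(y))+\|z-J(w)\|^2,
\end{align*}
where $p(y)=\Psi_{\cZ^*}[(z+w)/2]$ minimizes $U(y;\cdot)$ over $\cZ^*$. The function $U$ is the one used in \cite{you}. Its guaranteed decrease vanishes when $z=w$, and the second term of $W$ repairs this.

\begin{lem}\label{lem:lyap}
Let Assumption~\ref{ass:poly} hold and $\|\xi\|\le\sigma(1+\|z\|)$. There is a constant $C_0$ such that, for all $z^*\in\cZ^*$,
\begin{align}\label{eq:U}
U(y^+;z^*)\le{}&U(y;z^*)-2\alpha\|z-w\|^2+2\alpha\langle\xi,z-z^*\rangle\nonumber\\
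&+C_0\alpha^2\big(U(y;z^*)+\|\xi\|^2\big).
\end{align}
For each $R$, there are $c\in(0,1]$ and $C$ such that $\|y\|\le R$ implies
\begin{equation}\label{eq:W}
W(y^+)\le(1-c\alpha)W(y)+2\alpha\langle\xi,\zeta(y)\rangle+C\alpha^2.
\end{equation}
Here $\zeta(y)=2z-p(y)-J(w)$, and $\|\zeta(y)\|^2\le2W(y)$.
\end{lem}

\textit{Proof}: See Appendix A.

\section{Stochastic Approximation with a Generative Model}
Start from a fixed $y^1\in\cZ\times\cZ$, and obtain $y^{n+1}$ from $y^n$ by \eqref{eq:step} with step $\alpha_n$ and noise $\xi^n$.

\begin{ass}[Noise]\label{ass:noise}
There are a filtration $(\cF_n)$ and a constant $\sigma$ such that $\xi^n$ is $\cF_{n+1}$-measurable, $\E[\xi^n|\cF_n]=0$ and $\|\xi^n\|\le\sigma(1+\|z^n\|)$.
\end{ass}

Epoch $j\ge0$ consists of the steps $2^j\le n<2^{j+1}$. Its noise level and its excursion are
\[
\varepsilon_j=\sqrt{2^{-j}\log(j+2)},\quad E_j=\max_{2^j\le n\le2^{j+1}}\|y^n-y^{2^j}\|.
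\]
Starting from $K_0=1$, we use in epoch $j$ the rule
\begin{equation}\label{eq:gain}
\alpha_n=K_j2^{-j},\qquad K_{j+1}=K_j+\one\{E_j>K_j^2\varepsilon_j\}.
\end{equation}
The rule involves no problem parameter. Since $K_j\le j+1$, every step is at most one.

\begin{thm}\label{thm:sa}
Let Assumptions~\ref{ass:poly} and \ref{ass:noise} hold. Under \eqref{eq:gain}, almost surely, $K_j$ is eventually constant and there is $z^\infty\in\cZ^*$ with
\[
\|z^n-z^\infty\|+\|w^n-z^\infty\|=O\big(\sqrt{\log\log n/n}\big).
\]
Convergence to a point of $\cZ^*$ also holds for any deterministic steps in $(0,1]$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
\end{thm}

\textit{Proof}: See Appendix B.

To apply this to C-RL, let $B\subset\cX$ be nonempty. Let $\Lambda\subset\Delta$ be a polytope of vectors supported on $B$, viewed as a subset of $\R^B$. A \emph{sample on $B$} is a uniform pair $(s,a)\in B$, together with its rewards and a successor $s'\sim P(\cdot|s,a)$. As in \cite{bai,zym}, it gives an unbiased estimate of $L$:
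\begin{align*}
\hat L={}&|B|\,\lambda(s,a)\big[r(s,a)+\mu^Tg(s,a)+\gamma v(s')-v(s)\big]\\
&-\mu^Th+(1-\gamma)q^Tv .
\end{align*}
We write $\mathrm{SGDA}(B,\Lambda)$ for \eqref{eq:step} and \eqref{eq:gain} on $\cZ=\Lambda\times\R^I_{\ge0}\times\R^\cS$, run from a fixed starting point, with
\[
F-\xi=(-\nabla_\lambda\hat L,\nabla_\mu\hat L,\nabla_v\hat L)
\]
computed from one new sample per step. The noise has mean zero and is one of finitely many affine functions of $z$, so Assumption~\ref{ass:noise} holds. The memory used is $O(|\cS||\cA|+I)$.

\begin{thm}\label{thm:gen}
Under Assumption~\ref{ass:feas}, the iterates $(\lambda^n,\mu^n,v^n)$ of $\mathrm{SGDA}(\cX,\Delta)$ converge almost surely, at rate $O(\sqrt{\log\log n/n})$, to a saddle point of $L$ with $\lambda^\infty\in\Lambda^*$. Let $\tilde\lambda^n$ be $\lambda^n$ with its entries below $n^{-1/4}$ set to zero. Then $\pi[\tilde\lambda^n]$ converges to the optimal policy $\pi[\lambda^\infty]$ at the same rate.
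\end{thm}

\textit{Proof}: The first claim follows from Proposition~\ref{prop:dual} and Theorem~\ref{thm:sa}. By this rate, $\tilde\lambda^n$ eventually has the same support as $\lambda^\infty$. On vectors with that support, $\pi[\cdot]$ is Lipschitz near $\lambda^\infty$. \hfill$\blacksquare$

\section{Stochastic Approximation along One Trajectory}\label{sec:traj}
We now remove the generative model. At time $n$, the agent is in state $s_n$ and selects a stationary \emph{behavior policy} $\pi_n$ based on the past. It plays $a_n\sim\pi_n(\cdot|s_n)$, and observes the rewards and $s_n'\sim P(\cdot|s_n,a_n)$. With probability $1-\eta$ the next state is $s'_n$, and otherwise it is drawn from $q$. The reset probability $\eta\in[0,1)$ need not be known, and $\eta=0$ gives an uninterrupted trajectory. The resulting kernel is
\[
Q(s'|s,a)=(1-\eta)P(s'|s,a)+\eta q(s').
\]
A \emph{path} is a sequence of states and actions whose transitions all have positive probability under $Q$.

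\begin{ass}[Communication]\label{ass:comm}
There is a path from every state to every other state.
\end{ass}

For $\eta>0$, this says only that every state can be reached from $\supp q$. No mixing condition is placed on any particular policy.

As $\pi_n$ approaches an optimal policy, the actions outside its support become rare. So do visits to the states that can be reached only through those actions. We measure this effect as follows.

For nonempty $B\subset\cX$, let $\cS_B$ be the set of states that occur in $B$. Call $(s,a)$ a \emph{deviation} if $s\in\cS_B$ and $(s,a)\notin B$. Let $d_B(s,s')$ be the least number of deviations on a path from $s$ to $s'$, with $d_B(s,s)=0$. The \emph{depth} of $B$ is
\[
D(B)=\max\{d_B(s,s'):s\in\cS,\ s'\in\cS_B\}.
\]

\begin{lem}\label{lem:depth}
Under Assumption~\ref{ass:comm}, $D(B)\le|\cS|-1$. If $B$ is the support of an occupancy measure $\lambda$, and either $\eta>0$ or the chain of $\pi[\lambda]$ is irreducible, then $D(B)=0$.
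\end{lem}

\textit{Proof}: A minimizing path need not repeat a state, which gives the first claim. The deviations are exactly the pairs to which $\pi[\lambda]$ gives probability zero, which settles the irreducible case. Finally, $\lambda=\lambda^{\pi[\lambda]}$, so each state of $\cS_B$ is reached from $\supp q$ without deviations. If $\eta>0$, every action can lead to every state of $\supp q$. \hfill$\blacksquare$

Algorithm~\ref{alg} runs two copies of SGDA. The \emph{scout} works on the whole problem and receives few samples. It finds the support $B$ of some optimal solution and a lower bound $\varphi$ on its positive entries. The \emph{actor} receives the other samples and determines the behavior policy. It works on
\[
\Delta(B,\varphi)=\{\lambda\in\Delta:\lambda\ge\varphi\text{ on }B,\ \lambda=0\text{ off }B\}.
\]
The set $B'$ in the algorithm contains a largest entry of $\lambda_{\rm sc}$, and $\varphi\le1/|\cX|$ throughout. Hence the actor's polytope is never empty. We put $\varepsilon(k)=\varepsilon_{\lfloor\log_2k\rfloor}\in(0,1)$.

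\begin{algorithm}[t]
\caption{On-policy dissipative SGDA}\label{alg}
\begin{algorithmic}[1]
\State Set $B=\cX$ and $\varphi=1/|\cX|$.
\State Start the scout $\mathrm{SGDA}(\cX,\Delta)$, with iterate $\lambda_{\rm sc}$.
\State Start the actor $\mathrm{SGDA}(B,\Delta(B,\varphi))$, with iterate $\lambda_{\rm ac}$.
\For{round $k=1,2,\dots$}
\State Set $\pi^{(k)}=(1-\varepsilon(k))\,\pi[\lambda_{\rm ac}]+\varepsilon(k)/|\cA|$.
\State Draw $(s,a)$ uniformly, from $\cX$ if $k$ is a square and from $B$ otherwise.
\State Follow $\pi^{(k)}$ until $(s,a)$ is next played, and use that transition as the sample.
\If{$k=l^2$ for an integer $l$}
\State Make one scout step.
\State Set $B'=\{x\in\cX:\lambda_{\rm sc}(x)\ge l^{-1/4}/|\cX|\}$.
\State Set $B=B'$. Halve $\varphi$ if $\min_{B}\lambda_{\rm sc}<\varphi$.
\State If $(B,\varphi)$ changed, restart the actor as a new run of $\mathrm{SGDA}(B,\Delta(B,\varphi))$.
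\Else
\State Make one actor step.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The following is our main result. In it, $n$ counts all environment steps, including those spent waiting for a sample.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:feas} and \ref{ass:comm} hold. Almost surely, there is $\lambda^\infty\in\Lambda^*$ such that the behavior policy of Algorithm~\ref{alg} satisfies
\[
\|\pi_n-\pi[\lambda^\infty]\|_\infty=O\Big(\Big(\frac{\log\log n}{n}\Big)^{\frac1{D+2}}\Big),
\]
where $D=D(\supp\lambda^\infty)$. The same bound holds for $\err(\pi_n)$. The actor's occupancy measure and the scout's multipliers together converge to a saddle point of $L$.
\end{thm}

\textit{Proof}: See Appendix C.

By Lemma~\ref{lem:depth}, the exponent is always at least $1/(|\cS|+1)$. With resets it is $1/2$, as with a generative model.

\section{Lower Bound and Examples}
We now show that these rates are optimal. Let $\Theta$ be a compact interval of positive length. Consider instances indexed by $\theta\in\Theta$ that satisfy Assumptions~\ref{ass:feas} and \ref{ass:comm} and differ only in one row $P_\theta(\cdot|s^\circ,a^\circ)$. Suppose that this row is affine in $\theta$ and has constant support. We call these instances a \emph{sensitive family of depth $D$} if the following hold.
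\begin{itemize}
\item[(a)] The distribution $q$ has full support. Each instance has a unique optimal stationary policy $\pi_\theta$, whose support $B\subset\cX$ does not depend on $\theta$.
\item[(b)] There are $0<c_1\le c_2$ such that
\[
c_1|\theta-\theta'|\le\|\pi_\theta-\pi_{\theta'}\|_\infty\le c_2|\theta-\theta'|.
\]
\item[(c)] Some state $s^\dagger$ has $d_B(s,s^\dagger)=0$ for all $s$, and $d_B(s^\dagger,s^\circ)=D(B)=D$.
\end{itemize}

\begin{thm}\label{thm:lower}
For each sensitive family of depth $D$, there is $c>0$ with the following property. Let $\delta_n=(\log\log n/n)^{1/(D+2)}$, and take any algorithm in the model of Section~\ref{sec:traj}, even one that knows the family. Then, for Lebesgue-almost every $\theta$, almost surely,
\[
\limsup_{n}\frac{\|\pi_n-\pi_\theta\|_\infty}{\delta_n}\ge c,\qquad\limsup_n\frac{\err(\pi_n)}{\delta_n}>0 .
\]
The same holds with $\delta_n=\sqrt{\log\log n/n}$ for any algorithm that outputs $\pi_n$ after $n$ adaptive queries to a generative model.
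\end{thm}

\textit{Proof}: See Appendix D.

A small queue provides a sensitive family of each depth. The states are $0,\dots,b$ with $b\ge1$, and $q$ is uniform. Action $0$ empties the queue and earns reward $1$. Action $1$ earns nothing and moves from $s<b$ to $s+1$. At state $b$, action $1$ keeps the queue full with probability $\theta\in[\frac14,\frac34]$ and empties it otherwise. The only constraint is
\[
\lambda(b,1)\ge h:=(1-\gamma)/(b+1).
\]

The reward is $1-\sum_s\lambda(s,1)$, which is at most $1-h$ on the feasible set. Equality requires $\lambda(b,1)=h$ and action $0$ at every state below $b$. If such a policy plays action $1$ at state $b$ with probability $x$, then $\lambda(b,1)=xh/(1-\gamma\theta x)$. The unique optimal policy therefore has
\[
\pi_\theta(1|b)=1/(1+\gamma\theta).
\]
This gives (a) and (b), and $x=1$ shows that Slater's condition holds. Condition (c) holds with $s^\dagger=0$ and $s^\circ=b$. The depth is $D=b=|\cS|-1$ if $\eta=0$, and $D=0$ if $\eta>0$.

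Thus Theorems~\ref{thm:gen} and \ref{thm:main} are sharp, and the worst-case exponent without resets is exactly $1/(|\cS|+1)$. The next result shows that sensitive families occur well beyond this example.

\begin{prop}\label{prop:generic}
Let Assumptions~\ref{ass:feas} and \ref{ass:comm} hold, and let $q$ have full support. Write \eqref{eq:lp} in standard form, with slack variables and without the redundant normalization. Suppose that:

(i) some optimal basis is primal and dual nondegenerate;

(ii) the optimal policy $\pi^*$, with support $B$, has a single recurrent class under $Q$, containing a state $s^\dagger$;

(iii) for some $(s^\circ,a^\circ)\in B$ with $s^\circ$ maximizing $d_B(s^\dagger,\cdot)$, and some active constraint $i$, the function $s\mapsto V^{\pi^*}_{g^i}(s)$ differs at two possible successors $s_1,s_2$ of $(s^\circ,a^\circ)$ under $P$.

Then the instance is the center of a sensitive family of depth $D(B)$.
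\end{prop}

\textit{Proof}: Move probability $\theta$ from $s_2$ to $s_1$ in $P(\cdot|s^\circ,a^\circ)$. For small $|\theta|$, the basis remains optimal and nondegenerate. Hence (a) holds, $\pi_\theta$ is smooth, and constraint $i$ stays active.

With the policy held fixed, the derivative of that constraint value at $\theta=0$ is
\[
\tfrac{\gamma}{1-\gamma}\,\lambda^{\pi^*}(s^\circ,a^\circ)\big(V^{\pi^*}_{g^i}(s_1)-V^{\pi^*}_{g^i}(s_2)\big)\ne0 .
\]
Its total derivative is zero, so $d\pi_\theta/d\theta\neq0$ at $\theta=0$. This gives (b) on a small interval. Condition (c) follows from (ii), the choice of $s^\circ$, and the triangle inequality for $d_B$. \hfill$\blacksquare$

\section{Conclusion}
With a self-tuning gain, dissipative SGDA converges on every feasible C-RL problem at the optimal almost sure rate. Two copies of it give a model-free algorithm whose behavior policy converges along one trajectory, with an exponent determined by the depth of the limiting policy. The rate is optimal on every sensitive family. We do not claim that it is optimal on every instance, for example when the optimal policy is deterministic. The constraints are guaranteed only in the limit, and we have not optimized the constants.

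\section*{Appendix}
We use three standard martingale facts \cite{williams,hoeffding}.
\begin{itemize}
\item A nonnegative supermartingale converges almost surely.
\item A square-integrable martingale $\Gamma_n$ with predictable variation $\langle\Gamma\rangle_n$ satisfies $\Gamma_n=o(\langle\Gamma\rangle_n)+O(1)$ almost surely.
\item If $\Gamma_0=0$ and the increments are at most $\beta$ in absolute value, then $\Pb(\max_{n\le m}|\Gamma_n|>x)\le2e^{-x^2/(2m\beta^2)}$.
\end{itemize}

\subsection*{A. Proof of Lemma~\ref{lem:lyap}}
Put $u=z-w$ and $e=z-J(w)$. We have $z^*=\Psi_\cZ[z^*-\alpha F(z^*)]$. Since projections are nonexpansive and $M$ is skew,
\begin{align*}
\|z^+-z^*\|^2\le{}&\|z-z^*\|^2-2\alpha\langle u-\xi,z-z^*\rangle\\
&+\alpha^2\|M(z-z^*)+u-\xi\|^2,\\
\|w^+-z^*\|^2={}&\|w-z^*\|^2+2\alpha\langle u,w-z^*\rangle+\alpha^2\|u\|^2 .
\end{align*}
Adding these and using $\|u\|^2\le2U(y;z^*)$ proves \eqref{eq:U}.

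Now let $\|y\|\le R$, and let $C$ denote constants that may depend on $R$. The definition of $J$ gives
\[
J(w)=\Psi_\cZ\big[J(w)-\alpha(F(J(w))+J(w)-w)\big].
\]
Therefore
\begin{align*}
\|z^+-J(w)\|^2&\le\|e-\alpha(Me+e-\xi)\|^2\\
&\le(1-2\alpha)\|e\|^2+2\alpha\langle\xi,e\rangle+C\alpha^2 .
\end{align*}
Also $\|J(w^+)-J(w)\|\le\alpha\|u\|$. The inequality $(x+x')^2\le(1+\alpha)x^2+(1+1/\alpha)x'^2$ then gives
\begin{align*}
\|z^+-J(w^+)\|^2\le{}&(1-\alpha)\|e\|^2+\alpha\|u\|^2\\
&+2\alpha\langle\xi,e\rangle+C\alpha^2 .
\end{align*}
Add \eqref{eq:U} with $z^*=p(y)$, and use $U(y^+;p(y^+))\le U(y^+;p(y))$. This yields
\[
W(y^+)\le W(y)-\alpha(\|u\|^2+\|e\|^2)+2\alpha\langle\xi,\zeta\rangle+C\alpha^2 .
\]

It remains to bound $W$ by a multiple of $\|u\|^2+\|e\|^2$. We have $w-J(w)\in(F+N_\cZ)(J(w))$. If $\|w-J(w)\|\le\epsilon_0$, Proposition~\ref{prop:res} gives
\[
\dist(w,\cZ^*)\le\kappa\|w-J(w)\|=\kappa\|e-u\|
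\]
with $\kappa=1+\kappa_0$. The left side is bounded on $\|y\|\le R$, so a larger $\kappa$ makes the inequality valid on this whole ball. Evaluating $U$ at the point of $\cZ^*$ nearest to $w$, we get
\begin{align*}
W(y)&\le2\|u\|^2+3\dist(w,\cZ^*)^2+\|e\|^2\\
&\le(2+6\kappa^2)(\|u\|^2+\|e\|^2).
\end{align*}
This proves \eqref{eq:W} with $c=1/(2+6\kappa^2)$. Finally, $\zeta=(z-p(y))+e$, so $\|\zeta\|^2\le2W(y)$. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem~\ref{thm:sa}}
Let $T_R=\inf\{n:\|y^n\|>R\}$ and $\sigma_R=\sigma(1+R)$. We first control a single epoch.

\begin{lem}\label{lem:epoch}
Fix $j$, and put $m=2^j$ and $\alpha=K_j/m$. Let $c\in[0,1]$. Let $Y_n\ge0$ and $\zeta_n$ be adapted, and suppose that for $m\le n<\min(2m,T_R)$ we have $\|\zeta_n\|^2\le2Y_n$ and
\[
Y_{n+1}\le(1-c\alpha)Y_n+2\alpha\langle\xi^n,\zeta_n\rangle+C\alpha^2 .
\]
There is a constant $A$, depending only on $C$ and $\sigma_R$, such that the following holds on $\{T_R=\infty\}$, outside an event of probability at most $2/(j+2)^2$. For $m\le n\le2m$,
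\[
Y_n\le\big((1-c\alpha)^{n-m}+\tfrac18\big)Y_m+AK_j^2\varepsilon_j^2 .
\]
\end{lem}

\textit{Proof}: Choose $A$ with $2\sqrt2\,\sigma_R/\sqrt A+C/(8A)\le1/16$. Condition on $\cF_m$, which determines $K_j$ and
\[
H=2Y_m+16AK_j^2\varepsilon_j^2 .
\]
Let $\tau$ be the first $n\ge m$ with $Y_n>H$. The martingale
\[
\Gamma_n=\textstyle\sum_{t=m}^{n-1}2\alpha\langle\xi^t,\zeta_t\rangle\one\{t<\min(\tau,T_R)\}
\]
has increments bounded by $2\alpha\sigma_R\sqrt{2H}$. So, with probability at least $1-2/(j+2)^2$,
\[
\max_{m\le n\le2m}|\Gamma_n|\le4\sigma_R\sqrt{2H}\,K_j\varepsilon_j\le\sqrt2\,\sigma_RH/\sqrt A .
\]
Also $Cm\alpha^2\le2CK_j^2\varepsilon_j^2\le CH/(8A)$.

Suppose $T_R=\infty$, and unroll the recursion up to a time $n\le\min(\tau,2m)$. The increment of $\Gamma$ at time $t$ receives the weight $(1-c\alpha)^{n-1-t}$. These weights lie in $[0,1]$ and are nondecreasing in $t$. Summation by parts therefore bounds the weighted sum by $2\max|\Gamma|$. Hence
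\[
Y_n\le(1-c\alpha)^{n-m}Y_m+H/16<H .
\]
It follows that $\tau>2m$, and the claim follows. \hfill$\blacksquare$

\textit{Step 1: Boundedness.} Under either step size rule, $\alpha_n$ is $\cF_n$-measurable and $\sum\alpha_n=\infty$. Moreover, $\alpha_n\le\bar\alpha_n$ for a deterministic square-summable sequence. For \eqref{eq:gain}, take $\bar\alpha_n=(j+1)2^{-j}$ in epoch $j$.

Fix $z^*\in\cZ^*$. By \eqref{eq:U} and Assumption~\ref{ass:noise}, there is $C$ such that
\[
\big(1+U(y^n;z^*)\big)\textstyle\prod_{t<n}(1+C\bar\alpha_t^2)^{-1}
\]
is a supermartingale. Thus $U(y^n;z^*)$ converges almost surely. This holds simultaneously on a countable dense subset of $\cZ^*$. It then holds on all of $\cZ^*$, because $\sqrt U$ is Lipschitz in $z^*$. In particular, almost surely $T_R=\infty$ for some integer $R$. We fix $R$ and work on that event.

\textit{Step 2: Convergence.} Summing \eqref{eq:W} over $n<T_R$ and taking expectations gives
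\[
\E\textstyle\sum_{n<T_R}\alpha_nW(y^n)<\infty .
\]
Hence $\liminf W(y^n)=0$. Since $W$ is continuous, a subsequence of $y^n$ converges to $(z^\infty,z^\infty)$ for some $z^\infty\in\cZ^*$. By Step 1, $U(y^n;z^\infty)\to0$. This proves convergence under both rules.

\textit{Step 3: The gain stops growing.} Now use \eqref{eq:gain}. Put $W_j=W(y^{2^j})$, and note that $\frac12\le\varepsilon_{j+1}^2/\varepsilon_j^2\le\frac45$.

We apply Lemma~\ref{lem:epoch} twice. First take $Y_n=W(y^n)$, using \eqref{eq:W}. Then take $Y_n=U(y^n;p(y^{2^j}))$ with $c=0$, using \eqref{eq:U}. For the second choice, $Y_{2^j}\le W_j$ and $\|y^n-y^{2^j}\|^2\le2Y_n+2Y_{2^j}$. By the Borel--Cantelli lemma, almost surely, for all large $j$,
\begin{align}
W_{j+1}&\le(e^{-cK_j}+\tfrac18)W_j+AK_j^2\varepsilon_j^2,\label{eq:Wj}\\
E_j^2&\le5W_j+2AK_j^2\varepsilon_j^2,\label{eq:Ej}
\end{align}
where $c>0$ is the constant in \eqref{eq:W}.

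Suppose that $K_j\to\infty$, and put $\omega_j=W_j/(K_j\varepsilon_j)^2$. Eventually $e^{-cK_j}\le1/8$, and then \eqref{eq:Wj} gives $\omega_{j+1}\le\omega_j/2+2A$. So $\omega_j$ is bounded, and \eqref{eq:Ej} gives $E_j=O(K_j\varepsilon_j)$. Hence $E_j\le K_j^2\varepsilon_j$ for all large $j$, and the gain stops growing. This is a contradiction.

\textit{Step 4: The rate.} Eventually $K_j$ equals a constant $K$. By \eqref{eq:gain}, $E_j\le K^2\varepsilon_j$ from then on. For $n$ in such an epoch $j$,
\[
\|y^n-(z^\infty,z^\infty)\|\le E_j+\textstyle\sum_{i\ge j}E_i\le11K^2\varepsilon_j .
\]
Finally, $\varepsilon_j=O(\sqrt{\log\log n/n})$. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem~\ref{thm:main}}
\textit{Step 1: Reduction to independent samples.} Within a round, the policy is fixed and gives every action positive probability. By Assumption~\ref{ass:comm}, each round ends almost surely. By the strong Markov property, given the earlier rounds and the requested pair $(s,a)$, the recorded successor has law $P(\cdot|s,a)$.

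The two learners see nothing else. Their joint evolution over the rounds therefore has the same law as in the following construction. For each $k$ and each nonempty $B\subset\cX$, draw an independent sample $\omega_{k,B}$ on $B$. Round $k$ uses $\omega_{k,\cX}$ if $k$ is a square. Otherwise it uses $\omega_{k,B}$ for the current $B$. We use this construction in Steps 2 and 3.

\textit{Step 2: The scout.} By Theorem~\ref{thm:gen}, the scout converges to a saddle point $(\bar\lambda,\bar\mu,\bar v)$, with error $o(l^{-1/4})$ after $l$ steps. So eventually $B=\bar B:=\supp\bar\lambda$.

Since $\min_{\bar B}\lambda_{\rm sc}$ has a positive limit, $\varphi$ is halved only finitely often. Its final value $\bar\varphi$ satisfies $\min_{\bar B}\lambda_{\rm sc}\ge\bar\varphi$ for all large $l$. Hence $\bar\lambda\in\Delta(\bar B,\bar\varphi)\cap\Lambda^*$, and the actor is restarted finitely often.

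\textit{Step 3: The actor.} The last restart is not a stopping time, so we treat all possibilities at once. Consider the countably many triples $(k_0,B,\varphi)$ in which $\varphi=2^{-i}/|\cX|$ for some $i\ge0$ and $\Delta(B,\varphi)$ meets $\Lambda^*$. For each, run $\mathrm{SGDA}(B,\Delta(B,\varphi))$ forever on the samples $\omega_{k,B}$ with $k>k_0$ not a square.

By Proposition~\ref{prop:dual}, Theorem~\ref{thm:sa} applies to each run. Its conclusion thus holds almost surely for all of them simultaneously. The actor's last run is one of them, and has made $k-O(\sqrt k)$ steps by round $k$. Hence
\[
\|\lambda_{\rm ac}-\lambda^\infty\|=O(\varepsilon(k))
\]
in round $k$, for some $\lambda^\infty\in\Lambda^*\cap\Delta(\bar B,\bar\varphi)$. In particular, $\supp\lambda^\infty=\bar B$. By the product structure in Proposition~\ref{prop:dual}, $(\lambda^\infty,\bar\mu,\bar v)$ is a saddle point. Since $\pi[\cdot]$ is Lipschitz on $\Delta(\bar B,\bar\varphi)$,
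\begin{equation}\label{eq:round}
\|\pi^{(k)}-\pi[\lambda^\infty]\|_\infty=O(\varepsilon(k)).
\end{equation}

\textit{Step 4: The length of a round.} Return to the actual trajectory, and let $\tau_k$ be the length of round $k$. Suppose that this round starts with parameters $(B,\varphi)$. Then $\pi^{(k)}$ gives probability at least $\varphi\varepsilon(k)$ to each deviation, and at least $\varphi$ to every other pair. Put $D_k=D(B)+1$ if $k$ is a square, and $D_k=D(B)$ otherwise.

We claim that, from any state, some path of at most $2|\cS|$ steps plays the requested pair $(s,a)$ and uses at most $D_k$ deviations in total.
\begin{itemize}
\item If $s\in\cS_B$, reach $s$ with at most $D(B)$ deviations and play $a$. This last pair can be a deviation only if $k$ is a square.
\item If $s\notin\cS_B$, then $k$ is a square. Take a path without repeated states from $\cS_B$ to $s$, and let $\tilde s$ be its last state in $\cS_B$. Reach $\tilde s$ with at most $D(B)$ deviations, follow the rest of this path, and play $a$. Only the action at $\tilde s$ can add a deviation.
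\end{itemize}

Let $Q_{\min}$ be the least positive entry of $Q$. By the claim, each block of $2|\cS|$ steps ends the round with conditional probability at least $(\varphi Q_{\min})^{2|\cS|}\varepsilon(k)^{D_k}$. For fixed $(B,\varphi)$, the variables
\[
Z_k=\tau_k\,\varepsilon(k)^{D_k}\,\one\{\text{round $k$ starts with }(B,\varphi)\}
\]
therefore have uniformly bounded second moments, given the earlier rounds. The martingale strong law gives, almost surely,
\[
\textstyle\sum_{i\le k}Z_i=O(k),\qquad\sum_{l\le\sqrt k}Z_{l^2}=O(\sqrt k).
\]
This holds simultaneously for the countably many $(B,\varphi)$, and hence for $(\bar B,\bar\varphi)$.

\textit{Step 5: From rounds to time.} Put $D=D(\bar B)$. The sequence $\varepsilon(k)$ is nonincreasing, and $\varepsilon(k)^2\ge(\log2)/k$. So
\begin{align*}
\textstyle\sum_{i\le k}\tau_i&=O\big(k\,\varepsilon(k)^{-D}+\sqrt k\,\varepsilon(k)^{-D-1}\big)\\
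&=O\big(k\,\varepsilon(k)^{-D}\big)=O\big(\varepsilon(k)^{-D-2}\log\log k\big).
\end{align*}
If time $n$ lies in round $k$, then $k\le n\le\sum_{i\le k}\tau_i$. Hence $\varepsilon(k)^{D+2}=O(\log\log n/n)$. Combining this with \eqref{eq:round} proves the theorem. \hfill$\blacksquare$

\subsection*{D. Proof of Theorem~\ref{thm:lower}}
For a generative model, put $D=0$ throughout. Let $N_n$ count the plays, or queries, of $(s^\circ,a^\circ)$ up to time $n$. We consider only $n\ge16$, where $\delta_n$ is decreasing and $\log\log n\ge1$. By compactness of $\Theta$, the positive entries of $\pi_\theta$ and $P_\theta$ are bounded away from zero.

\textit{Step 1: Fast convergence limits the data.} We show that there is $C_1\ge1$, depending only on the family, with the following property. Almost surely, if $\|\pi_n-\pi_\theta\|_\infty\le\delta_n$ for all large $n$, then
\begin{equation}\label{eq:count}
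N_n\le C_1n\delta_n^D\quad\text{for all large }n.
\end{equation}
This is trivial for $D=0$, so let $D\ge1$.

Let $f(s)$ be the expected time to reach $s^\dagger$ from $s$ under $\pi_\theta$ and $Q_\theta$. By (c), $f\le\bar f$ for a constant $\bar f$ independent of $\theta$. Under $\pi_\theta$, the expected one-step change of $f$ is $-1$ at every state other than $s^\dagger$. Put $d(s)=d_B(s^\dagger,s)$, and define
\[
\chi^i_t=\one\{d(s_t)\ge i\},\qquad f_i(s)=f(s)\one\{d(s)\ge i\}.
\]
Playing a pair in $B$ cannot increase $d$, and a deviation increases it by at most one.

Let $\cF_t$ be the history up to the choice of $\pi_t$, and put $C_2=|\cA|\bar f$. If $\|\pi_t-\pi_\theta\|_\infty\le\delta_t$, then for $1\le i\le D$,
\begin{equation}\label{eq:drift}
\E[f_i(s_{t+1})|\cF_t]\le f_i(s_t)-\chi^i_t+C_2\delta_t\chi^{i-1}_t .
\end{equation}
There are three cases. If $d(s_t)\ge i$, use $f_i\le f$ and compare $\pi_t$ with $\pi_\theta$. If $d(s_t)=i-1$, then $f_i(s_{t+1})>0$ requires a deviation, which has probability at most $|\cA|\delta_t$. If $d(s_t)<i-1$, both sides vanish.

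Define
\[
X_i(n)=\textstyle\sum_{t=16}^n\chi^i_t,\qquad R_i(n)=\sum_{t=16}^n\delta_t\chi_t^{i-1}.
\]
Let $\Gamma$ be the martingale with increments $f_i(s_{t+1})-\E[f_i(s_{t+1})|\cF_t]$. Each conditional variance is at most $\bar f\,\E[f_i(s_{t+1})|\cF_t]$. On the event under consideration, \eqref{eq:drift} thus gives $\langle\Gamma\rangle_n=O(1+X_i(n)+R_i(n))$. Summing \eqref{eq:drift} and using the strong law, we obtain
\[
X_i(n)\le C_2R_i(n)+o(X_i(n)+R_i(n))+O(1).
\]
Hence $X_i(n)\le2C_2R_i(n)+O(1)$.

Starting from $X_0(n)=\sum_{t=16}^n1$, induction on $i$ and summation by parts now give
\[
X_i(n)\le(2C_2)^i\textstyle\sum_{t=16}^n\delta_t^i+O(1).
\]
Finally, $N_n\le X_D(n)+15$, while $\sum_{t=16}^n\delta_t^D\le\frac{D+2}2n\delta_n^D$ and $n\delta_n^D\to\infty$. This proves \eqref{eq:count}.

\textit{Step 2: Disjoint events.} There is $C_3>0$ such that the chi-square divergence between the rows $P_{\theta'}(\cdot|s^\circ,a^\circ)$ and $P_\theta(\cdot|s^\circ,a^\circ)$ is at most $C_3(\theta-\theta')^2$. Choose $c\in(0,1]$ with
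\[
16C_1C_3c^2\le c_1^2 .
\]
Fix $n_0\ge16$. Let $G_\theta$ be the event that, for all $n\ge n_0$,
\[
\|\pi_n-\pi_\theta\|_\infty\le c\delta_n\quad\text{and}\quad N_n\le C_1n\delta_n^D .
\]
Put $\psi(\theta)=\Pb_\theta(G_\theta)$ on $\Theta$, and $\psi=0$ elsewhere. This function is measurable, being a limit of finite-horizon probabilities. By Step 1 and a union over $n_0$, the first claim of the theorem follows once we show that $\psi=0$ almost everywhere.

Let $n_j=n_0\beta^j$, where the integer $\beta$ is so large that $4c_2\delta_{n_j}\le c_1\delta_{n_{j-1}}$ for all $j\ge1$. Fix $\theta\in\Theta$. For $j\ge1$, let $\mathcal E_j$ be the event that $N_{n_j}\le C_1n_j\delta_{n_j}^D$ and that $j$ is the first index $i\ge0$ with
\[
\|\pi_{n_i}-\pi_\theta\|_\infty>2c\delta_{n_i}.
\]
These events are disjoint. Put $\theta_j=\theta+4c\delta_{n_j}/c_1$. If $\theta_j\in\Theta$, then (b) gives
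\[
4c\delta_{n_j}\le\|\pi_{\theta_j}-\pi_\theta\|_\infty\le c\delta_{n_{j-1}} .
\]
The triangle inequality then shows that $G_{\theta_j}\subset\mathcal E_j$.

\textit{Step 3: Change of measure.} Realize the process by reading the successive successors of $(s^\circ,a^\circ)$ from an i.i.d.\ list. All other randomness is independent of this list and has a law that does not depend on the parameter. The event $\mathcal E_j$ depends on the list only through its first $\lfloor C_1n_j\delta_{n_j}^D\rfloor$ entries.

Apply the Cauchy--Schwarz inequality to the likelihood ratio of these entries. Since $n\delta_n^{D+2}=\log\log n$, our choice of $c$ gives
\begin{align*}
\psi(\theta_j)^2&\le\Pb_\theta(\mathcal E_j)\exp\big(C_1C_3n_j\delta_{n_j}^D(\theta_j-\theta)^2\big)\\
&\le\Pb_\theta(\mathcal E_j)\log n_j .
\end{align*}
The bound is trivial if $\theta_j\notin\Theta$. Summing over $j$ and integrating over $\theta$ gives
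\[
\sum_{j\ge1}\frac1{\log n_j}\int_\Theta\psi\big(\theta+4c\delta_{n_j}/c_1\big)^2d\theta\le|\Theta| .
\]
The integrals converge to $\int_\Theta\psi^2$, whereas $\sum_j1/\log n_j=\infty$. Hence $\psi=0$ almost everywhere.

\textit{Step 4: Reward and constraint errors.} By Hoffman's bound \cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Apply it to the constraints of \eqref{eq:lp} together with $\langle r,\lambda\rangle\ge V^*$. This gives, for every policy $\pi$,
\[
\|\lambda^\pi-\lambda^{\pi_\theta}\|\le C_\theta\err(\pi).
\]
Every occupancy measure gives each state mass at least $(1-\gamma)\min_sq(s)>0$. Therefore $\|\pi-\pi_\theta\|_\infty\le C'_\theta\err(\pi)$, and the second claim follows from the first. \hfill$\blacksquare$

\end{document}
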